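# Bayesian Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-free exploration needs of order $S^2A/\varepsilon^2$ episodes, whereas $SA/\varepsilon^2$ suffice for a reward chosen independently of the data. The extra factor $S$ protects against a reward designer who knows both the data and the true MDP. We study a designer who reads all the data, but otherwise knows only a prior that is shared with the agent. Over all priors with independent transition rows, we prove that the worst-case sample complexity is
$$\frac{SA}{\varepsilon^2}\,\min\Big(S,\sqrt{S/\delta}\Big),$$
up to logarithms and powers of the horizon. For a constant failure probability $\delta$, this is $S^{3/2}A/\varepsilon^2$. The upper bound comes from LP-UCRL, an algorithm driven by the expected *learning progress* of its model. In contrast, the count-based sampling rule of RF-UCRL needs $\tilde\Omega(S^2A/\varepsilon^2)$ episodes, with any stopping rule and any planner. This gives a polynomial separation between curiosity-driven and count-based exploration.

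## 1 Introduction

We consider an episodic Markov Decision Process (MDP) with $S\ge2$ states, $A\ge 2$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. We call a triple $x=(h,s,a)$ a *row*, write $p_x$ for its next-state distribution, and let $P=(p_x)_x$. A reward function $r$ maps rows to $[0,1]$. The value of a deterministic Markov policy $\pi$ is
$$V_h^\pi(s;r)=\mathbb E^{\pi,P}\Big[\sum_{l=h}^H r(l,s_l,a_l)\,\Big|\,s_h=s\Big],$$
and $V_h^\star(s;r)$ is the optimal value.

In *reward-free exploration* (RFE), introduced by Jin et al. (2020), an agent first collects trajectories and must then return an $\varepsilon$-optimal policy for every reward function. Kaufmann et al. (2021) solve this problem with RF-UCRL, a count-based algorithm that goes back to Fiechter (1994). It uses $\tilde O(SAH^4(S+\log(1/\delta))/\varepsilon^2)$ episodes. Ménard et al. (2021) reduce $H^4$ to $H^3$, and $\Omega(S^2AH^3/\varepsilon^2)$ episodes are necessary (Jin et al., 2020; Ridel and Cohen, 2026).

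Best policy identification for a single reward costs only $\tilde O(SAH^3/\varepsilon^2)$. The same holds for polynomially many rewards that do not depend on the data (Li et al., 2024; Chen and Zhang, 2026). Kaufmann et al. (2021) asked what explains the difference between the two problems.

The application that motivates RFE is reward engineering, and it fits neither model. An engineer inspects the data, plans in the learned model and revises the reward. The final reward therefore depends on the data, and the $SA$ bounds do not apply. But the engineer does not know the true MDP, so the $S^2A$ lower bound does not apply either.

We determine the cost of this intermediate problem. To express that the designer has no private knowledge, we draw the MDP from a prior known to both parties. The rows are independent under the prior, and their laws are arbitrary. Our results are as follows.

- An algorithm that we call LP-UCRL stops after $\tilde O\big(S^{3/2}AH^{9/2}/(\varepsilon^2\sqrt\delta)\big)$ episodes in expectation (Theorem 4). To our knowledge, the best previous bound valid for all such priors is the $\tilde O(S^2AH^3/\varepsilon^2)$ inherited from RFE.
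- For some such prior, every algorithm needs $\tilde\Omega\big(SAH^3\min(S,\sqrt{S/\delta})/\varepsilon^2\big)$ episodes (Theorem 6). Both the exponent $3/2$ and the polynomial dependence on $1/\delta$ are thus unavoidable.
- The sampling rule of RF-UCRL needs $\tilde\Omega(S^2A/\varepsilon^2)$ episodes, even with the best stopping rule and planner for the prior (Theorem 7).

**Curiosity and data reuse.** Schmidhuber (1991) and Oudeyer et al. (2007) proposed to reward an agent for improvements in its own predictions. Lopes et al. (2012) use this signal in place of visit counts, and Bellemare et al. (2016) relate it to pseudo-counts. Gu et al. (2026) study reward-free model estimation under independent Dirichlet priors. We are not aware of an earlier polynomial separation between learning progress and counts.

The idea of removing an adversary's private knowledge through a shared prior is due to Elder (2016a), in adaptive data analysis. He shows that priors built from error-correcting codes can leave the posterior very uncertain in one direction, and that Dirichlet priors cannot (Elder, 2016b). That work concerns one distribution and a fixed sample size. Planning raises a further difficulty, because the optimal policy can exploit an error in any one of many rows.

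**Outline.** Section 2 defines the problem. Section 3 presents LP-UCRL and Section 4 analyzes it. Section 5 states the lower bounds and compares learning progress with counts. The remaining proofs are in the appendices.

## 2 Three Kinds of Reward Designers

The kernel $P$ is drawn from a prior $\mu$, and all probabilities include this draw. An algorithm knows $\mu$ and may randomize. It consists of a sampling rule $(\pi^t)_{t\ge1}$, a stopping time $\tau$ and a planner. The dataset $\mathcal D_t$ contains all transitions of the first $t$ episodes. Given $\mathcal D_\tau$ and $r$, the planner returns a policy $\hat\pi_r$. We write
$$\mathrm{Fail}(r)=\big\{V_1^\star(s_1;r)-V_1^{\hat\pi_r}(s_1;r)>\varepsilon\big\}.$$

The existing guarantees can be classified by what the reward may depend on. Reward-agnostic exploration handles $r=f(P)$, and RFE handles $r=f(P,\mathcal D_\tau)$. We study the remaining case.

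**Definition 1 (PAC algorithm for Bayesian RFE).** An algorithm is $(\varepsilon,\delta)$-PAC for Bayesian RFE under $\mu$ if, for every map $f$ from datasets to reward functions,
$$\mathbb P\big(\mathrm{Fail}(f(\mathcal D_\tau))\big)\le\delta .$$

No data is held out. The designer may know the algorithm and may simulate the planner any number of times. Definition 1 is equivalent to
$$\mathbb E\Big[\sup_r\ \mathbb P\big(\mathrm{Fail}(r)\mid\mathcal D_\tau\big)\Big]\le\delta ,$$
so it asks the agent to stop only when its posterior is confident about every task.

**Independent priors.** We call $\mu$ *independent* if $\mu=\bigotimes_x\mu_x$, where each $\mu_x$ is an arbitrary law on the simplex.

To generate the data, attach to each row a sequence $X_{x,1},X_{x,2},\dots$ of i.i.d. draws from $p_x$, and let the $i$-th visit to $x$ lead to $X_{x,i}$. Let $\mathcal F_{x,n}=\sigma(X_{x,1},\dots,X_{x,n})$. Let $\mu_{x,n}$ be the law of $p_x$ given $\mathcal F_{x,n}$, and let $n_x^t$ be the number of visits to $x$ in $\mathcal D_t$.

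The likelihood of a dataset factorizes over rows, whatever the sampling and stopping rules. The posterior given $\mathcal D_t$ is therefore $\bigotimes_x\mu_{x,n_x^t}$, also for $t=\tau$.

## 3 Learning-Progress UCRL

**Notation.** Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For a large enough absolute constant $c_0$, let
$$m=SAH,\qquad \kappa=\sqrt{SH/\delta},\qquad N=\big\lceil (SAH/(\varepsilon\delta))^{c_0}\big\rceil,\qquad L=\log N .$$
We write $\bar p_{x,n}=\mathbb E[p_x\mid\mathcal F_{x,n}]$ for the posterior mean.

**Learning progress.** For $n\ge1$, let $j_n=\lceil n/\kappa\rceil$ and
$$G_{x,n}=\mathbb E\big[\,\|\bar p_{x,n+j_n}-\bar p_{x,n}\|_2^2\ \big|\ \mathcal F_{x,n}\big].$$
This is the expected decrease, over $j_n$ further visits, of the squared loss incurred in predicting the next state. The bonus is
$$b_{x,n}=32\sqrt{L\Big(\frac1{j_n}+\kappa^2G_{x,n}\Big)},\qquad b_{x,0}=+\infty. \tag{1}$$
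We abbreviate $\bar p^t_x=\bar p_{x,n_x^t}$ and $b_x^t=b_{x,n_x^t}$.

For example, a Dirichlet posterior with total mass $n'$ gives
$$G_{x,n}=\frac{j_n\,(1-\|\bar p_{x,n}\|_2^2)}{(n'+1)(n'+j_n)} .$$
For other priors, $G_{x,n}$ need not decay regularly. It spikes when the data have singled out a few competing hypotheses that more visits would tell apart.

The following lemma, proved in Appendix A, is the core of the analysis.

**Lemma 2.** *For any independent prior, there is an event $\mathcal E$ of probability at least $1-N^{-4}$ on which the following holds. For all counts $(n_x)_x$ in $\{0,\dots,N\}$ and all $v\in[-1,1]^S$,*
$$\sum_x\mu_{x,n_x}\Big(\big|\langle p_x-\bar p_{x,n_x},v\rangle\big|>b_{x,n_x}\Big)\le\frac{\delta}{4H}. \tag{2}$$

Hoeffding's and Chebyshev's inequalities give a bound of this order for each *single* row. A union bound over rows would then force $\kappa\ge S$ and cancel the gain. Lemma 2 shows that the sum over all rows comes at no extra cost. The reason is that the unlikely hypotheses of different rows are produced by independent noise, so few of them can be aligned with the same $v$.

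**Error upper bounds.** We use the recursion of RF-UCRL, with the posterior mean as the model and (1) as the bonus. Let $W_{H+1}^t=0$ and, for $x=(h,s,a)$,
$$E_h^t(s,a)=\min\big(1,\ 2b_x^t+\langle\bar p_x^t,W_{h+1}^t\rangle\big),\qquad W_h^t(s)=\max_aE_h^t(s,a).$$
Let $\hat\pi_r^t$ be an optimal policy in the MDP with rows $\bar p_x^t$ and reward $r$. Let $\mathcal E_t$ be the event that (2) holds for all $v$ at the counts $(n_x^t)_x$. This event is determined by $\mathcal D_t$, and it contains $\mathcal E$ when $t\le N$.

**Lemma 3.** *On $\mathcal E_t$, for every reward function $r$,*
$$\mathbb P\Big(V_1^\star(s_1;r)-V_1^{\hat\pi_r^t}(s_1;r)>2H\,W_1^t(s_1)\ \Big|\ \mathcal D_t\Big)\le\frac\delta2 .$$

*Proof.* Fix $\mathcal D_t$ and $r$, and drop both from the notation. Let $\bar V,\bar Q$ be the optimal values in the posterior-mean MDP, and let $e_x=p_x-\bar p_x$.

Apply (2) to the $2H$ vectors $\bar V_{h+1}/H$ and $W_{h+1}$, $h\in[H]$. With posterior probability at least $1-\delta/2$, every row $x=(h,s,a)$ satisfies
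$$|\langle e_x,\bar V_{h+1}\rangle|\le Hb_x,\qquad|\langle e_x,W_{h+1}\rangle|\le b_x .$$

On this event, we show by backward induction that $V_h^\star-\bar V_h\le HW_h$ and $\bar V_h-V_h^{\hat\pi}\le HW_h$. Both inequalities hold at step $H+1$. The Bellman equations give
$$\begin{aligned}
Q_h^\star(s,a)-\bar Q_h(s,a)&=\langle p_x,V_{h+1}^\star-\bar V_{h+1}\rangle+\langle e_x,\bar V_{h+1}\rangle,\\
\bar Q_h(s,a)-Q_h^{\hat\pi}(s,a)&=\langle p_x,\bar V_{h+1}-V_{h+1}^{\hat\pi}\rangle-\langle e_x,\bar V_{h+1}\rangle .
\end{aligned}$$
By the induction hypothesis, each right-hand side is at most
$$H\big(\langle p_x,W_{h+1}\rangle+b_x\big)\le H\big(\langle\bar p_x,W_{h+1}\rangle+2b_x\big).$$
Each left-hand side is also at most $H$, so both are at most $HE_h(s,a)$. Taking $a$ optimal for $P$ in the first line and $a=\hat\pi_h(s)$ in the second completes the induction. Adding the two bounds at $(1,s_1)$ proves the lemma. ∎

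**Sampling rule and stopping rule.** LP-UCRL has three components.

- **Sampling rule:** $\pi_h^{t+1}(s)\in\arg\max_aE_h^t(s,a)$, with a fixed tie-breaking rule.
- **Stopping rule:** $\tau=N\wedge\inf\{t\ge0:W_1^t(s_1)\le\varepsilon/(2H)\}$.
- **Planner:** given $r$, return $\hat\pi_r^\tau$.

## 4 Theoretical Guarantees for LP-UCRL

### 4.1 Correctness and Sample Complexity

**Theorem 4.** *For every independent prior, LP-UCRL is $(\varepsilon,\delta)$-PAC for Bayesian RFE. Moreover, for an absolute constant $C$,*
$$\mathbb E[\tau]\le C\,\frac{SAH^4}{\varepsilon^2}\sqrt{\frac{SH}{\delta}}\ \log^2\!\Big(\frac{SAH}{\varepsilon\delta}\Big).$$

Compared with the bound for RF-UCRL, the factor $S+\log(1/\delta)$ is replaced by $\sqrt{SH/\delta}$. There is no lower-order term in $S^2$. Up to logarithms, the bound improves on that of Ménard et al. (2021) whenever $S\gg H^3/\delta$.

### 4.2 Proof of Theorem 4

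The bonus of a row may go up as well as down, but its total is small. The proof uses a telescoping argument of the kind found in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

**Lemma 5.** *For every row $x$, $\ \sum_{n=0}^{N-1}\mathbb E[b_{x,n}^2\wedge1]\le7000\,\kappa L^2$.*

*Proof.* Let $\phi_i=\mathbb E\|p_x-\bar p_{x,i}\|_2^2$ and $g_i=\phi_i-\phi_{i+1}\ge0$. The posterior mean has no larger squared risk than the empirical distribution, so $\phi_i\le1/i$. By orthogonality of martingale increments,
$$\mathbb E[G_{x,n}]=\sum_{i=n}^{n+j_n-1}g_i .$$

Sum this identity over $\kappa\le n<N$. Since $j_n$ is nondecreasing, a given index $i$ occurs at most $j_i\le2i/\kappa$ times. Summation by parts then gives
$$\sum_{\kappa\le n<N}\mathbb E[G_{x,n}]\le\frac2\kappa\sum_{i=1}^{2N}i\,g_i\le\frac2\kappa\sum_{i=1}^{2N}\phi_i\le\frac{4L}{\kappa}.$$
Also $\sum_{1\le n<N}1/j_n\le2\kappa L$. We bound each term with $n<\kappa$ by $1$ and use (1) for the others. The total is at most $2\kappa+1024L\cdot6\kappa L$. ∎

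**Sample complexity.** Condition on a dataset $\mathcal D_t$ for which $t<\tau$ and $\mathcal E_t$ holds. By (2), with posterior probability at least $3/4$, every row $x=(h,s,a)$ satisfies $|\langle p_x-\bar p^t_x,W_{h+1}^t\rangle|\le b_x^t$. For such a kernel,
$$E_h^t(s,a)\le3\,(b_x^t\wedge1)+\langle p_x,W_{h+1}^t\rangle .$$
Let $x_1,\dots,x_H$ be the rows visited in episode $t+1$. Unrolling this inequality along the greedy policy yields
$$\frac{\varepsilon}{2H}<W_1^t(s_1)\le3\,\mathbb E\Big[\sum_{h}(b_{x_h}^t\wedge1)\ \Big|\ \mathcal D_t,P\Big].$$
Averaging over $P$ gives $\mathbb E[\sum_h(b^t_{x_h}\wedge1)\mid\mathcal D_t]\ge\varepsilon/(8H)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\sum_h\big((b_{x_h}^t)^2\wedge1\big)\ \Big|\ \mathcal D_t\Big]\ge\frac{\varepsilon^2}{64H^3}.$$

A row is visited at most once per episode. Hence each $b_{x,n}$ appears at most once when we sum over $t$. Taking expectations and using Lemma 5,
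$$\frac{\varepsilon^2}{64H^3}\sum_{t=0}^{N-1}\mathbb P(t<\tau,\ \mathcal E_t)\le7000\,m\kappa L^2 .$$
The bound follows, because $\mathbb E[\tau]\le\sum_{t<N}\mathbb P(t<\tau,\mathcal E_t)+N\,\mathbb P(\mathcal E^c)$.

**Correctness.** For $c_0$ large enough, Markov's inequality gives $\mathbb P(\tau=N)\le\delta/4$. We also have $\mathbb P(\mathcal E^c)\le\delta/4$.

Now condition on a dataset $\mathcal D_\tau$ for which $\tau<N$ and $\mathcal E_\tau$ holds. The reward $f(\mathcal D_\tau)$ is then fixed, and $2HW_1^\tau(s_1)\le\varepsilon$. By Lemma 3, the conditional failure probability is at most $\delta/2$. The three terms add up to $\delta$. ∎

## 5 Learning Progress versus Visit Counts

Let $\Lambda=\log(SAH/\varepsilon)$. Throughout this section we assume, for a large enough absolute constant $C_0$, that
$$S\ge C_0\Lambda,\qquad H\ge4\log_2S,\qquad\varepsilon\le1/40,\qquad\delta\le1/C_0 .$$
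Both theorems below are proved in Appendix B, with an absolute constant $c>0$.

**Theorem 6.** *There is an independent prior under which every $(\varepsilon,\delta)$-PAC algorithm for Bayesian RFE satisfies*
$$\mathbb E[\tau]\ge c\,\frac{SAH^3}{\varepsilon^2}\min\Big(S,\sqrt{\frac{S}{\delta\Lambda}}\Big).$$

In the construction, each unknown row is supported on $2d$ states, and its prior mixes random codes of many sizes. Until the row is learned, some codeword explains the samples well enough to have posterior mass of order $1/d$, up to a logarithm. A single reward can bet on about $S/d$ such codewords, taken from rows with disjoint supports. One of them is correct with probability about $S/d^2$, which exceeds $\delta$ when $d\ll\sqrt{S/\delta}$.

**Count-based algorithms.** One might hope to keep the exploration of RF-UCRL and only add a Bayesian stopping rule. This does not work.

**Theorem 7.** *Consider the sampling rule of RF-UCRL, with any threshold function and a fixed tie-breaking rule. There is an independent prior under which every $(\varepsilon,\delta)$-PAC algorithm for Bayesian RFE that uses this sampling rule satisfies*
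$$\mathbb E[\tau]\ge c\,\frac{S^2A}{\varepsilon^2\Lambda}.$$
*The same bound holds for the number of transitions drawn by round-robin sampling from a generative model.*

For $H=O(\log S)$ and constant $\delta$, LP-UCRL is thus faster by a factor $\tilde\Omega(\sqrt S)$. Under this prior, a rule that balances counts leaves, at all times, a few rows whose posterior is split between distant hypotheses. The designer can find these rows. Visit counts do not reveal them, but learning progress does.

**Open questions.** The table summarizes the leading terms for constant $\delta$, without logarithms.

| The designer knows | Upper bound | Lower bound |
|---|---|---|
| the MDP | $SAH^3/\varepsilon^2$ (Li et al., 2024) | $SAH^3/\varepsilon^2$ (Domingues et al., 2021) |
| the data | $S^{3/2}AH^{9/2}/\varepsilon^2$ (Theorem 4) | $S^{3/2}AH^3/\varepsilon^2$ (Theorem 6) |
| both | $S^2AH^3/\varepsilon^2$ (Ménard et al., 2021) | $S^2AH^3/\varepsilon^2$ (Ridel and Cohen, 2026) |

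The last lower bound persists under a known independent prior (Appendix B.5). Our gain therefore comes from what the designer knows, and is not a mere effect of averaging over MDPs.

Two questions remain open. First, the better of Theorem 4 and the bound of Ménard et al. (2021) matches Theorem 6 for every $\delta$ in its range, but only up to logarithms and a factor of at most $H^{3/2}$. Second, Lemma 2 relies on independence across rows, and we do not know the complexity for arbitrary dependent priors.

## 6 Conclusion

Rewards designed from the data define a problem that lies strictly between best policy identification and reward-free exploration. Under independent priors and at constant confidence, its complexity scales as $S^{3/2}$. It reaches the reward-free rate $S^2$ when $\delta$ is of order $1/S$. Learning progress attains the optimal exponent, and the count-based rule of RF-UCRL does not. These results concern sample complexity only, since the posterior computations may be expensive for a general prior.

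## Appendix A The High Probability Event: Proof of Lemma 2

We take $c_0$ large enough that $L\ge1+\log m$ and $N\ge32mHL/\delta$.

**Step 1: two moment bounds.** Fix a row $x$, a vector $u\in[-1,1]^S$ and a set $I$ of sample indices. Let $\hat p_I$ be the empirical distribution of these samples, and let $\xi=\langle p_x-\hat p_I,u\rangle$.

Hoeffding's lemma gives $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/(2|I|)}$ for all $\lambda$, also conditionally on samples outside $I$. By Jensen's inequality, conditional expectations of $\xi$ obey the same bound. By the Cauchy–Schwarz inequality, a difference of two such conditional expectations has moment generating function at most $e^{2\lambda^2/|I|}$.

If both conditionings determine $\hat p_I$, it cancels in the difference. Taking $I=\{n+1,\dots,n+j_n\}$, and then $I=[n]$, we obtain for $n\ge1$
$$\mathbb E\big[e^{\lambda\langle p_x-\bar p_{x,n+j_n},u\rangle}\mid\mathcal F_{x,n}\big]\le e^{2\lambda^2/j_n},\qquad
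\mathbb E\big[e^{\lambda\langle\bar p_{x,n+j_n}-\bar p_{x,n},u\rangle}\big]\le e^{2\lambda^2/n}. \tag{3}$$
Since $b_{x,n}^2\ge1024L/j_n$, the first bound implies
$$\mathbb P\big(|\langle p_x-\bar p_{x,n+j_n},u\rangle|>b_{x,n}/2\mid\mathcal F_{x,n}\big)\le2e^{-j_nb_{x,n}^2/32}\le2N^{-32}. \tag{4}$$

Define $Y_{x,n}=(\bar p_{x,n+j_n}-\bar p_{x,n})/b_{x,n}$. From (1), the inequality $j_n\le n$ and the second bound in (3), we get for $\lambda\ge0$
$$\mathbb E\big[\|Y_{x,n}\|_2^2\mid\mathcal F_{x,n}\big]\le\frac1{1024L\kappa^2},\qquad
\mathbb E\big[e^{\lambda|\langle Y_{x,n},u\rangle|}\big]\le2e^{\lambda^2/(512L)}. \tag{5}$$

**Step 2: small updates in distinct rows rarely align.** A *pattern* of length $J$ is a sequence $\omega=(x_i,n_i,\sigma_i)_{i\le J}$ of distinct rows $x_i$, counts $n_i\in[N]$ and signs $\sigma_i$. Write $Y_i=Y_{x_i,n_i}$ and
$$\mathcal B_\omega=\Big\{\|Y_i\|_2^2\le\frac J{32S}\ \text{for all } i,\quad\Big\|\sum_{i\le J}\sigma_iY_i\Big\|_1>\frac J2\Big\}.$$
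We claim that
$$\mathbb P(\mathcal B_\omega)\le(2N^{-8})^J. \tag{6}$$

We use a smooth potential, as in online learning (Cesa-Bianchi and Lugosi, 2006). Let $\eta=J/(8S)$ and $\Phi(z)=\sum_s\sqrt{z_s^2+\eta^2}$. Then $\Phi(z)\ge\|z\|_1$, the gradient $\nabla\Phi(z)$ lies in $[-1,1]^S$, and the Hessian has norm at most $1/\eta$.

Let $u_i=\nabla\Phi(\sum_{l<i}\sigma_lY_l)$. On $\mathcal B_\omega$, Taylor's formula gives
$$\frac J2<\Phi\Big(\sum_i\sigma_iY_i\Big)\le S\eta+\sum_i|\langle Y_i,u_i\rangle|+\frac1{2\eta}\sum_i\|Y_i\|_2^2\le\frac J4+\sum_i|\langle Y_i,u_i\rangle| .$$
The rows are distinct and the prior is independent, so $Y_i$ is independent of $Y_1,\dots,Y_{i-1}$, which determine $u_i$. We can thus apply the second bound in (5) to one factor at a time. With $\lambda=64L$, Markov's inequality gives
$$\mathbb P(\mathcal B_\omega)\le\big(2e^{\lambda^2/(512L)-\lambda/4}\big)^J=(2e^{-8L})^J,$$
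which is (6).

**Step 3: the event $\mathcal E$.** Let $\mathcal F_\omega$ be generated by $\mathcal F_{x_1,n_1},\dots,\mathcal F_{x_J,n_J}$. Define
$$\mathcal E=\big\{\mathbb P(\mathcal B_\omega\mid\mathcal F_\omega)<N^{-J}\ \text{for every } J\in[m] \text{ and every pattern } \omega \text{ of length } J\big\}.$$
There are at most $(2mN)^J$ patterns of length $J$. By (6) and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le\sum_{J\ge1}(2mN)^J(2N^{-7})^J\le N^{-4}.$$

**Step 4: conclusion.** Fix a realization in $\mathcal E$, counts $(n_x)_x$ and a vector $v\in[-1,1]^S$. Rows with $n_x=0$ contribute nothing to (2). For the other rows, let
$$q_x=\mathbb P\big(|\langle Y_{x,n_x},v\rangle|>1/2\mid\mathcal F_{x,n_x}\big).$$
By (4) and the triangle inequality, the left-hand side of (2) is at most $\sum_xq_x+2mN^{-32}$. It therefore suffices to prove that $\sum_xq_x\le\delta/(8H)$.

Suppose this fails. Since $\sum_{J\le m}1/J\le L$, there is a $J\in[m]$ for which the $J$-th largest $q_x$ is at least $q=\delta/(8HJL)$. Let $x_1,\dots,x_J$ be the rows with the largest $q_x$, and let $n_i=n_{x_i}$. The first bound in (5) gives
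$$\mathbb P\Big(\|Y_i\|_2^2>\frac J{32S}\ \Big|\ \mathcal F_{x_i,n_i}\Big)\le\frac{S}{32JL\kappa^2}=\frac q4 .$$
Hence, for each $i$, there is a sign $\sigma_i$ such that
$$\mathbb P\Big(\sigma_i\langle Y_i,v\rangle>\frac12,\ \ \|Y_i\|_2^2\le\frac J{32S}\ \Big|\ \mathcal F_{x_i,n_i}\Big)\ge\frac q4\ge\frac1N .$$

Let $\omega$ be the resulting pattern. These $J$ events are independent given $\mathcal F_\omega$. Their intersection is contained in $\mathcal B_\omega$, because $\|v\|_\infty\le1$. So $\mathbb P(\mathcal B_\omega\mid\mathcal F_\omega)\ge N^{-J}$, which contradicts the definition of $\mathcal E$. ∎

## Appendix B Proofs of the Lower Bounds

### B.1 Priors with Ambiguous Posteriors

Fix an integer $d\ge1$ and $\alpha\in(0,1/2]$, and let $n_0=\lfloor d/(64\alpha^2)\rfloor$. For $\theta\in\{\pm1\}^d$, define a distribution on $[d]\times\{\pm1\}$ by
$$p^\theta(i,\sigma)=\frac{1+\alpha\sigma\theta_i}{2d}.$$
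We call a law $\rho$ on $\{\pm1\}^d$ *$w$-ambiguous* if it has a *witness* $y\in\{\pm1\}^d$, meaning that
$$\rho(\theta=y)\ge w\qquad\text{and}\qquad\rho\big(\langle\theta,y\rangle\le3d/4\big)\ge1/63 .$$

**Lemma 8.** *Draw $\theta$ from a prior, and then draw i.i.d. samples from $p^\theta$.*

1. *Let $R=\lceil40d\log(8(n_0+1))\rceil$. There is a prior under which, with probability at least $1/4$, the posterior after $n$ samples is $\frac1{18R}$-ambiguous for all $0\le n\le n_0$.*
2. *There is a random prior such that, for each fixed $n\le n_0$, the posterior after $n$ samples is $\frac18$-ambiguous with probability at least $1/(100d)$. This probability includes the draw of the prior.*

*Proof.* **The uniform prior.** Let $U$ be uniform on $\{\pm1\}^d$. Let $\rho_n$ be the posterior under $U$, with mean $\bar\theta_n$, and let $\ell_n=\rho_n/U$. Suppose first that $\theta\sim U$.

The law $\rho_n$ is a product over coordinates, so Pinsker's inequality gives $\|\bar\theta_n\|_2^2\le2\,\mathrm{KL}(\rho_n\|U)$. The expectation of this divergence is the mutual information between $\theta$ and the $n$ samples. It is at most $n\alpha^2$, because each $p^\theta$ has divergence at most $\alpha^2$ from the uniform distribution.

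Apply Doob's inequality to the submartingale $\|\bar\theta_n\|_2^2$. With probability at least $7/8$, we have $\|\bar\theta_n\|_2^2\le d/4$ for all $n\le n_0$. In that case $\langle\bar\theta_n,y\rangle\le d/2$ for every $y\in\{\pm1\}^d$. Markov's inequality for $d+\langle\theta,y\rangle\ge0$ then gives
$$\rho_n\big(\langle\theta,y\rangle\le3d/4\big)\ge1/7\qquad\text{for all } y \text{ and all } n\le n_0. \tag{7}$$

**A code of random size.** The next step is close to the use of random codebooks in channel simulation (Harsha et al., 2010). Draw $K$ uniformly in $\{0,\dots,d\}$. Let $\nu$ be the empirical measure of $2^K$ independent words $y_i\sim U$.

Fix a function $\ell$ with $0\le\ell\le2^d$ and $\int\ell\,dU=1$. We claim that, with probability at least $1/(40d)$,
$$\max_y\nu(y)\ell(y)\ge\frac12\qquad\text{and}\qquad\int\ell\,d\nu\le3. \tag{8}$$

Let $\Gamma_k=\{y:2^{k-1}<\ell(y)\le2^k\}$. Then
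$$\sum_{k=0}^d2^kU(\Gamma_k)\ge\int\ell\,\mathbf 1\{\ell>1/2\}\,dU\ge\frac12 .$$
Given $K=k$, call an index $i$ *good* if $y_i\in\Gamma_k$ and $\sum_{l\ne i}\ell(y_l)\le2^{k+1}$. By independence and Markov's inequality, each index is good with probability at least $U(\Gamma_k)/2$.

If a good index exists, then (8) holds. There are then at most five good indices, since each contributes more than $1/2$ to $\int\ell\,d\nu$. Hence a good index exists with probability at least $2^kU(\Gamma_k)/10$. Averaging over $k$ gives at least $1/(20(d+1))\ge1/(40d)$, which proves the claim.

**Mixing the two.** Under the prior $(U+\nu)/2$, the posterior is
$$\frac{\rho_n+\ell_n\nu}{1+Z_n},\qquad Z_n=\int\ell_n\,d\nu. \tag{9}$$
With probability $1/2$, $\theta$ comes from the component $U$, and we condition on this event. The samples are then independent of $\nu$. Given $\nu$, the sequence $Z_n$ is a nonnegative martingale with mean one.

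For part 2, let $\nu$ be a single random code. Properties (7) and (8), with $\ell=\ell_n$, hold together with probability at least $\frac78\cdot\frac1{40d}$. By (9), they make the posterior $\frac18$-ambiguous. Including the factor $1/2$ leaves a probability of at least $1/(100d)$.

For part 1, let $\nu$ be the average of $R$ independent random codes. Each of the following has probability at least $7/8$:

- property (7);
- $\sup_nZ_n\le8$, by Doob's inequality;
- for every $n\le n_0$, one of the $R$ codes satisfies (8) with $\ell=\ell_n$, since $(n_0+1)e^{-R/(40d)}\le1/8$.

When all three hold, (9) is $\frac1{18R}$-ambiguous for all $n\le n_0$. Including the factor $1/2$, this has probability at least $5/16$. Some fixed $\nu$ achieves at least this average. ∎

### B.2 The MDPs and the Designer

We combine the waiting state and tree of Domingues et al. (2021) with perturbed uniform rows, as in Jin et al. (2020).

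Let $F$ be the power of two in $(S/8,S/4]$. From the waiting state $s_1$, the agent enters a deterministic binary tree with $F$ leaves. A reachable row whose state is a leaf is called a *gate*. There are also $B$ disjoint *blocks* of absorbing states, each a copy of $[d]\times\{\pm1\}$, where $2dB\le S/2$.

The $M$ gates are assigned to the blocks as evenly as possible. Gate $x$ leads into its block according to $p^{\theta_x}$, with independent parameters $\theta_x$. All other transitions are known. Each policy, and hence each episode, uses exactly one gate. We use two versions of this MDP.

- **Version A.** Let $H'=\lfloor H/4\rfloor$. The agent chooses the step in $[H']$ at which it leaves $s_1$, so $M=H'FA$. It reaches a block by step $H/2$.
- **Version B.** Let $H'=1$. The departure step is fixed so that all gates are at step $H-1$, and $M=FA$.

In both versions we set $\alpha=20\varepsilon/H'$.

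**Lemma 9.** *Suppose that, given $\mathcal D_\tau$, there are $g\ge2$ gates in distinct blocks whose posteriors are $w$-ambiguous. Then there is a reward, determined by $\mathcal D_\tau$, on which every planner fails with posterior probability at least $\frac1{63}\big(1-(1-w)^{g-1}\big)$.*

*Proof.* Give reward $1$ to each of these $g$ gates. If gate $x$ has witness $y_x$, give reward $(1+\sigma y_{x,i})/2$ to the state $(i,\sigma)$ of its block during the last $H'$ steps. All other rewards are zero.

With $\xi_x=\langle\theta_x,y_x\rangle/d$, a selected gate $x$ has value $1+H'(1+\alpha\xi_x)/2$. Any other gate has value at most $H'(1+\alpha)/2$.

Condition on $\mathcal D_\tau$ and on the internal randomness of the algorithm. Suppose the planner plays a selected gate $x$. It loses at least $H'\alpha/8>\varepsilon$ if $\xi_x\le3/4$ and $\xi_{x'}=1$ for another selected gate $x'$. Since the posterior is a product, this event has at least the stated probability.

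If the planner plays an unselected gate, it loses at least $1$ as soon as some selected gate has $\xi_{x'}=1$, which is more likely still. ∎

### B.3 Proof of Theorem 6

Use Version A with
$$d=\Big\lfloor c_1\min\Big(S,\sqrt{S/(\delta\Lambda)}\Big)\Big\rfloor,\qquad B=\Big\lfloor\frac S{4d}\Big\rfloor,$$
where $c_1\le1/256$ is a small absolute constant. For $C_0$ large enough, $d\ge1$ and $64\le B\le M$.

Give every gate the prior of Lemma 8, part 1, and let $w=1/(18R)$. Call a gate *stubborn* if its sample sequence satisfies the conclusion of that part. Gates are stubborn independently, each with probability at least $1/4$. By Hoeffding's inequality, at least $M/8$ gates are stubborn with probability at least $3/4$.

Suppose that $\mathbb E[\tau]\le M(n_0+1)/64$. With probability at least $3/4$, at most $M/16$ gates are visited more than $n_0$ times. So, with probability at least $1/2$, at least $M/16$ gates have $w$-ambiguous posteriors at time $\tau$.

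Each block has at most $2M/B$ gates. The ambiguous gates therefore meet $g\ge B/32$ blocks, and $g-1\ge B/64\ge S/(512d)$. Since $R=O(d\Lambda)$, Lemma 9 provides a designer whose failure probability is at least
$$\frac1{252}\min\Big(1,\frac{wS}{512d}\Big)\ge c_2\min\Big(1,\frac S{d^2\Lambda}\Big)\ge c_2\min\Big(1,\frac\delta{c_1^2}\Big),$$
where $c_2>0$ is an absolute constant that does not depend on $c_1$. This exceeds $\delta$ if $c_1^2<c_2$ and $1/C_0<c_2$.

Every $(\varepsilon,\delta)$-PAC algorithm therefore satisfies
$$\mathbb E[\tau]>\frac{M(n_0+1)}{64}\ge\frac{Md}{4096\,\alpha^2}=\Omega\Big(\frac{SAH^3d}{\varepsilon^2}\Big).\qquad∎$$

### B.4 Proof of Theorem 7

Use Version B with $B=2$ and $d=\lfloor c_3S/\Lambda\rfloor$, where $c_3\le1/8$ is a small absolute constant. For $C_0$ large enough, $d\ge1$.

The error bound of RF-UCRL is zero at step $H$. Its error bound at step $H-1$ therefore depends only on visit counts. All earlier transitions are deterministic. So the sequence of gates played by RF-UCRL is a fixed sequence, which depends neither on the outcomes nor on the priors of the gates. This is the only property we use, and round-robin sampling shares it.

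Draw the prior of each gate independently, as in Lemma 8, part 2. Let $T=M(n_0+1)/4$. At any time $t\le T$, at most $M/4$ gates have more than $n_0$ visits. Each block thus has at least $M/4$ gates with at most $n_0$ visits. The probability that none of these has a $\frac18$-ambiguous posterior is at most
$$e^{-M/(400d)}\le e^{-\Lambda/(1600c_3)}.$$

We take a union bound over the two blocks and over $0\le t\le T$. Since $\log(T+1)=O(\Lambda)$, the following holds with probability at least $1/2$ when $c_3$ is small enough: at every time $t\le T$, each block has a gate with a $\frac18$-ambiguous posterior. Fix a draw of the priors for which this probability is still at least $1/2$.

If $\mathbb E[\tau]\le T/4$, then $\tau\le T$ with probability at least $3/4$. Lemma 9 with $g=2$ then gives a failure probability of at least $\frac14\cdot\frac1{63}\cdot\frac18>\delta$. Hence
$$\mathbb E[\tau]>\frac T4\ge\frac{Md}{1024\,\alpha^2}=\Omega\Big(\frac{S^2A}{\varepsilon^2\Lambda}\Big).\qquad∎$$

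### B.5 A Prior Does Not Help against a Designer Who Knows the MDP

For completeness, we check that the decoding argument of Jin et al. (2020) applies under a known independent prior. Use Version A with $B=2$, $d=\lfloor S/8\rfloor$ and the prior $U$ at every gate.

Suppose that $\mathbb E[\tau]\le M(n_0+1)/64$. By the counting argument of B.3, with probability at least $1/2$ the final posterior of some gate $x$ satisfies the inequality in (7) for all $y$. Let $x'$ be a gate of the other block.

For each $y\in\{\pm1\}^d$, define a reward $r_y$ that pays $1$ at $x$ and at $x'$. During the last $H'$ steps, it pays $(1+\sigma y_i)/2$ in the block of $x$ and $1/2+7\alpha/16$ in the block of $x'$. Since $H'\alpha/16>\varepsilon$, an $\varepsilon$-optimal policy must play $x$ when $y=\theta_x$, and must avoid $x$ when $\langle\theta_x,y\rangle\le3d/4$.

Suppose the planner succeeds for all rewards. Then the first $y$, in a fixed order, for which it plays $x$ exists and satisfies $\langle\theta_x,y\rangle>3d/4$. By (7), this has posterior probability at most $6/7$. So the planner fails for some reward with probability at least $1/14$. For $\delta<1/14$, the RFE guarantee therefore requires $\Omega(S^2AH^3/\varepsilon^2)$ episodes under this prior.
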